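\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{thm1}{Theorem}
\newtheorem{rem1}{Remark}
\newtheorem{lem1}{Lemma}
\newtheorem{prop1}{Proposition}
\newtheorem{assum1}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Whether Finite Messages Can Solve Every Solvable Distributed Convex Program in Dimension Four or More Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether the nodes of a strongly connected digraph can converge to a common optimal solution of a convex program when the only assumption is that a solution exists. The nodes know their own data exactly, compute without limit, may randomize, and exchange finite bit strings of any length forever. We prove that no algorithm that is Borel measurable in the data succeeds on all such problems in dimension three or more, while one does for problems over a compact set in the plane. The failure persists for one explicit compact convex set in $\R^6$ known to all nodes, a common linear cost, and two private linear inequalities. Without measurability, the existence of an algorithm is independent of the ZFC axioms (if they are consistent), both for this family and for all solvable problems in any fixed dimension at least four. In particular, under the continuum hypothesis, a regularized and quantized random-fixed projected algorithm succeeds in every dimension, with step-sizes that the nodes propose from their own data by a nonconstructive rule. Finally, for two deterministic nodes, solving all solvable convex programs is equivalent to computing every Borel function of two private inputs in the limit.
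\end{abstract}

\end{frontmatter}

\section{Introduction}
In networked control, estimation and learning, a group of nodes often has to agree on a decision that minimizes a sum of local costs under local constraints. The basic guarantee sought for such a problem is that all local estimates converge to one optimal solution. Much progress has been made in weakening what this guarantee requires of the network. For example, doubly-stochastic weights are no longer needed, even on time-varying digraphs \citep{xie2018,liang2025}. This paper studies what it requires of the optimization problem.

When the nodes hold different constraints, convergence is usually proved under an interior point or a regularity condition, see \citet{nedic2010,you2016,mai2018}. Such a constraint qualification concerns the intersection of all local sets, so no node can check it from its own data. \citet{xie2017} aim at more. They pass to an epigraph form, design the distributed random-fixed projected algorithm (D-RFP), and state its convergence with no constraint qualification. We show in Section 5 that this statement needs a further hypothesis. Our main question is whether their goal can be reached by any distributed algorithm.

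There is reason to hope so. A node is not confined to an oracle for its own constraints. It can examine them completely, measure how degenerate they are, and ask the network to use correspondingly cautious step-sizes. We therefore allow arbitrary local computation, and only require each message to be a finite bit string. Some restriction on messages is necessary, since one exact real number can encode all the data of a node.

In this model, on any strongly connected digraph with at least two nodes, we obtain the following results.
\begin{enumerate}[(i)]
\item No algorithm that is Borel measurable in the data converges on all solvable problems in dimension $m\geq3$. One does when $m\leq 2$ and the common constraint set is compact. In $\R^6$, the impossibility holds for an explicit family in which everything is public except one number at each of two nodes (Theorem \ref{thm:borel}).
\item Under the continuum hypothesis, local tuning does succeed. There is a nonconstructive rule by which each node proposes step-sizes from its own data, such that a regularized and quantized D-RFP converges almost surely on every solvable problem (Theorem \ref{thm:local}).
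\item Without measurability, and for $m\geq4$, the existence of an algorithm that converges on all solvable problems can be neither proved nor refuted from the usual axioms of set theory (ZFC), provided they are consistent (Theorem \ref{thm:zfc}).
\item For two deterministic nodes, an algorithm for all solvable convex programs exists if and only if every Borel function of two private inputs can be computed in the limit (Theorem \ref{thm:complete}).
\end{enumerate}
The Borel class permits exact projections, exact solutions of local convex subproblems and arbitrary Borel switching rules. Thus (i) shows that an assumption beyond solvability cannot be avoided by better local solvers, longer messages or more patience. Results (ii) and (iii) show that, within ZFC, measurability cannot be removed from this conclusion.

Section 2 defines the model, reviews related results and constructs the hard family. Section 3 presents the algorithm with locally proposed step-sizes. Section 4 states and proves Theorems \ref{thm:borel}--\ref{thm:zfc}. Section 5 treats two examples, the second of which gives Theorem \ref{thm:complete}. Section 6 concludes.

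\textbf{Notation}: The norm is Euclidean and $\BB$ is the closed unit ball. For a closed convex set $C$, $\Pi_C$ is the projection and $d(\cdot,C)$ is the distance. We write $a_+=\max\{a,0\}$, and $\preceq$ is the entrywise order. Let $\N=\{1,2,\dots\}$, let $|I|$ be the size of $I\subseteq\N$, and let $\mathfrak c$ be the cardinality of $\R$. A subset of a metric space is \textit{meager} if it is a countable union of nowhere dense sets.

\section{Problem Formulation and Motivation}
\subsection{Constrained optimization with finite messages}
Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a digraph on $\mathcal V=\{1,\dots,n\}$, where $(j,i)\in\mathcal E$ means that $j$ hears $i$. The nodes are to solve
\begin{equation}\label{equ:p}
\min_{x\in X}\ F(x)=\sum_{j=1}^nf_j(x)\quad\text{s.t.}\quad g_j(x)\preceq0,\ j\in\mathcal V.
\end{equation}
The closed convex set $X\subseteq\R^m$ is public. The \textit{datum} $D_j=(f_j,g_j)$ is private to node $j$, where $f_j$ and the entries $g_j^1,\dots,g_j^{\tau_j}$ of $g_j$ are real-valued convex functions on $\R^m$. With locally uniform convergence, the data form a Polish space of cardinality $\mathfrak c$. An instance is \textit{solvable} if it has an optimal solution.

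A \textit{protocol} runs in rounds $k=1,2,\dots$. Node $j$ has a private seed $\xi_j$, and the seeds are independent and uniform on $[0,1]$. In round $k$, node $j$ sends a finite bit string to each out-neighbor, and then forms an estimate $x_j^k\in\R^m$. The strings and the estimate are functions of $D_j$, $\xi_j$ and the strings received so far. These functions may depend on $j$, $k$, $X$ and $\mathcal G$. They must be Borel in $\xi_j$, and are otherwise arbitrary. The protocol is \textit{Borel} if they are jointly Borel in $(D_j,\xi_j)$, and \textit{deterministic} if they ignore $\xi_j$.

A protocol \textit{solves} a family of instances if, on each of them, all estimates converge almost surely to a common optimal solution. It is \textit{universal for $X$} if it solves all solvable instances with public set $X$. No rate and no stopping rule are required.

\subsection{Review of related results and a hard family}
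The communication complexity of convex optimization goes back to \citet{tsitsiklis1987}. For private convex sets, \citet{vempala2019} give efficient protocols when both the cost and the constraints are relaxed by a tolerance. \citet{kane2017} and \citet{braverman2019} study the communication needed to decide whether two convex hulls meet. None of these bounds concerns convergence to a solution with unlimited communication.

For centralized problems that lack a Slater point, \citet{zhang2024} show that zero-respecting first-order methods cannot approximate the optimal value within any prescribed number of steps. Their instance depends on that number, so asymptotic convergence is not excluded. \citet{bot2025} obtain convergent iterates under growth conditions. Independence from ZFC was found in learning theory by \citet{bendavid2019}. We know of no earlier result of that kind in distributed optimization.

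We now construct the hard family. It uses the device, familiar from \citet{braverman2019}, of representing sets by points in convex position. For $\nu=0,1,\dots$, let
\[
C_\nu=\Big\{y\in[-1,1]^2\ \Big|\ y_2\geq-4^{-\nu}\,\frac{2+(-1)^\nu y_1}{3}\Big\}.
\]
The lower bound on $y_2$ lies in $[-4^{-\nu},-4^{-\nu}/3]$. Hence these sets decrease to $C_\infty=[-1,1]\times[0,1]$. For finite $\nu$, the minimizer of $y_2$ over $C_\nu$ is unique and has $y_1=(-1)^\nu$.

For $I\subseteq\N$, put $s_I=\sum_{i\in I}3^{-i}$. The map $I\mapsto s_I$ is injective, and it is continuous on the compact space $\{0,1\}^\N$. Using coordinates $(y_1,y_2,u_1,v_1,u_2,v_2)$, define
\begin{equation}\label{equ:Z}
Z=\{(y,s_I,s_I^2,s_J,s_J^2)\mid I,J\subseteq\N,\ y\in C_{|I\cap J|}\}
\end{equation}
and $X^\sharp=\conv Z$. Let $\ell_s(u,v)=v-2su+s^2$. The family $\cH$ consists of the problems
\begin{equation}\label{equ:hard}
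\min_{x\in X^\sharp}y_2\quad\text{s.t.}\quad\ell_{s_I}(u_1,v_1)\leq0,\quad\ell_{s_J}(u_2,v_2)\leq0.
\end{equation}
Node 1 holds the first inequality and node 2 holds the second. Every node has $f_j=y_2/n$, and $g_j\equiv-1$ for $j\geq3$.

\begin{lem1}\label{lem:slice}(Feasible sets). The set $X^\sharp$ is compact, and the feasible set of \eqref{equ:hard} is $C_{|I\cap J|}\times\{(s_I,s_I^2,s_J,s_J^2)\}$.
\end{lem1}
\begin{pf}
Suppose $(y^l,I_l,J_l)\to(y,I,J)$ with $y^l\in C_{|I_l\cap J_l|}$. For each finite $\nu\leq|I\cap J|$, we eventually have $|I_l\cap J_l|\geq\nu$, so $y\in C_\nu$. Thus $y\in C_{|I\cap J|}$, which shows that $Z$ and $\conv Z$ are compact. Since $\ell_s(u,u^2)=(u-s)^2$, both constraint functions are nonnegative on $Z$. A convex combination of points of $Z$ with positive weights is therefore feasible exactly when all these points have $u_1=s_I$ and $u_2=s_J$. The claim follows from the convexity of $C_{|I\cap J|}$.
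\end{pf}

For $m\geq4$ we also use a family $\cH_m$ with $X=[-1,1]^m$, whose first four coordinates are $(y_1,y_2,u_2,v_2)$. Node 1 now holds $g_1=d(\cdot,K_I\times\{0\})$, where
\[
K_I=\{(y,u_2,v_2)\mid(y,s_I,s_I^2,u_2,v_2)\in X^\sharp\}.
\]
All other functions are as in $\cH$. By Lemma \ref{lem:slice}, the feasible set is $C_{|I\cap J|}\times\{(s_J,s_J^2,0)\}$. In both families every instance is solvable. If $I\cap J$ is finite, the solution is unique and its first coordinate is $(-1)^{|I\cap J|}$.

\section{A Distributed Algorithm With Locally Proposed Step-Sizes}
We reduce \eqref{equ:p} to a sequence of projection problems, and approximate each of them by a finite run of a modified D-RFP. The only freedom left is the accuracy of each run.

\subsection{Regularized epigraph form}
Following \citet{xie2017}, let $\theta=(x,t)\in\R^{m+n}$, $c=(0_m,1_n)$, $\Theta=X\times\R^n$ and $\tilde f_j(\theta)=f_j(x)-t_j$. Regard $g_j$ as a function of $\theta$. Then \eqref{equ:p} amounts to minimizing $c^T\theta$ over
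\[
\Theta_0=\{\theta\in\Theta\mid\tilde f_j(\theta)\leq0,\ g_j(\theta)\preceq0,\ j\in\mathcal V\}.
\]
For a solvable instance, let $\theta^\dagger$ be the minimizer of least norm. For $r\in\N$, the point $z_r=\Pi_{\Theta_0}(-rc)$ minimizes $c^T\theta+\|\theta\|^2/(2r)$ over $\Theta_0$. Comparing it with $\theta^\dagger$ gives $\|z_r\|\leq\|\theta^\dagger\|$ and $c^Tz_r\to c^T\theta^\dagger$. This yields the classical Tikhonov limit
\begin{equation}\label{equ:tik}
\lim_{r\to\infty}z_r=\theta^\dagger.
\end{equation}

\subsection{Staged random-fixed projected algorithm}
Let $A=\{a_{ji}\}$ be row-stochastic, with $a_{ji}>0$ exactly when $(j,i)\in\mathcal E$. Fix $\beta\in(0,2)$. For a convex function $\psi$ with least-norm sub-gradient $\psi'(p)$, define the Polyak step
\[
P_\psi(p)=p-\beta\frac{\psi(p)_+}{\|\psi'(p)\|^2}\psi'(p),
\]
with $P_\psi(p)=p$ if $\psi'(p)=0$. Let $\kappa=(2-\beta)/\beta$. If $\psi(z)\leq0$, the sub-gradient inequality gives, as in \citet{nedic2011},
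\begin{align}
\|P_\psi(p)-z\|^2&\leq\|p-z\|^2-\kappa\|P_\psi(p)-p\|^2,\label{equ:fejer}\\
\beta\,\psi(p)_+&=\|\psi'(p)\|\,\|P_\psi(p)-p\|.\label{equ:move}
\end{align}
A \textit{local rule} assigns to each datum $D$ a sequence $N_D:\N\to\N$. Given such a rule, the nodes run Algorithm \ref{alg}.

\begin{algorithm}[htbp!]
\caption{Staged D-RFP}\label{alg}
Each node starts with the estimate $0$. In stage $r=1,2,\dots$:
\begin{enumerate}[1:]
\item \textbf{Step-size agreement:} Node $j$ proposes $N_{D_j}(r)$. In $n-1$ rounds, all nodes learn $N=\max_jN_{D_j}(r)$.
\item \textbf{Restart:} Set $\alpha=1/N$ and $\theta_j=-rc$.
\item \textbf{Repeat} $N^2$ times, at every node $j$:
\begin{itemize}
\item Broadcast a rational vector $\hat\theta_j$ obtained by rounding, with $\|\hat\theta_j-\theta_j\|\leq\alpha^2$.
\item Set $p_j=(1-\alpha)\sum_ia_{ji}\hat\theta_i-\alpha rc$.
\item Draw $\omega_j$ uniformly from $\{1,\dots,\tau_j\}$, independently of all other draws.
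\item Set $q_j=P_{g_j^{\omega_j}}(p_j)$, $\tilde q_j=P_{\tilde f_j}(q_j)$, $\theta_j\leftarrow\Pi_\Theta(\tilde q_j)$.
\end{itemize}
\item \textbf{Output:} Denote the final $\theta_j$ by $\theta_j^{(r)}$. Node $j$ replaces its estimate by the $x$-part of $\theta_j^{(r)}$.
\end{enumerate}
\end{algorithm}

\begin{rem1}\label{rem:det}
The random and the fixed Polyak steps are those of \citet{xie2017}, with step-size $r/N$. The factor $1-\alpha$ turns each stage into an anchored iteration in the manner of \citet{halpern1967}. Because of the rounding, Algorithm \ref{alg} is a protocol. It becomes deterministic if each node first replaces $g_j$ by $\max_lg_j^l$.
\end{rem1}

\section{Convergence Analysis}
The following assumption is in force from now on.

\begin{assum1}\label{assum}(Strong connectivity). We have $n\geq2$, and $\mathcal G$ is strongly connected and contains all self-loops.
\end{assum1}

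We also consider two set-theoretic hypotheses. They are used only where they are named.
\begin{itemize}
\item[(B)] For every family of fewer than $\mathfrak c$ sequences $M:\N\to\N$, there is a sequence $N$ such that each $M$ in the family satisfies $M(r)\leq N(r)$ for all large $r$.
\item[(S)] Every function from $\R$ to $\R$ has a continuous restriction to some nonmeager subset of $\R$.
\end{itemize}
Hypothesis (B) is usually written $\mathfrak b=\mathfrak c$. It follows from the continuum hypothesis, because a countable family $\{M_l\}$ is dominated by $N(r)=\max_{l\leq r}M_l(r)$.

\begin{thm1}\label{thm:borel}(Borel protocols). Under Assumption \ref{assum}:
\begin{enumerate}[(a)]
\item No Borel protocol solves $\cH$.
\item If $m\geq3$, no Borel protocol is universal for $[-1,1]^m$.
\item If $m\leq2$ and $X$ is compact, a deterministic Borel protocol is universal for $X$.
\end{enumerate}
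\end{thm1}

\begin{thm1}\label{thm:local}(Local step-sizes). Assume (B). For every $m$, every closed convex $X\subseteq\R^m$ and every $\beta\in(0,2)$, there is one local rule with which Algorithm \ref{alg} is universal for $X$ on every network satisfying Assumption \ref{assum}.
\end{thm1}

\begin{thm1}\label{thm:zfc}(Independence). Fix a network satisfying Assumption \ref{assum} and an integer $m\geq4$. If ZFC is consistent, it neither proves nor refutes either of these statements.
\begin{enumerate}[(a)]
\item Some protocol solves $\cH$.
\item Every closed convex $X\subseteq\R^m$ has a universal protocol.
\end{enumerate}
The same holds for deterministic protocols.
\end{thm1}

The proofs have three parts. Lemmas \ref{lem:stage} and \ref{lem:dom} show that each instance has good step-sizes, and that under (B) one of its nodes proposes them. Lemma \ref{lem:osc} and Propositions \ref{prop:hard} and \ref{prop:three} force a protocol to oscillate. Proposition \ref{prop:plane} treats the plane.

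\subsection{Convergence of the staged algorithm}
\begin{lem1}\label{lem:stage}(One stage). For each solvable instance and each $r\in\N$, there is $M(r)\in\N$ with the following property. If $N\geq M(r)$ and all positive entries of $A$ are at least $1/r$, then
\[
\sum_{j=1}^n\E\|\theta_j^{(r)}-z_r\|^2\leq2^{-r}.
\]
The number $M(r)$ does not depend on $\mathcal E$ or $A$.
\end{lem1}
\begin{pf}
Write $a=-rc$, $z=z_r$ and $R=\|a-z\|+1$, and let $N\geq4$. The constants $K_i$ below depend only on the instance, $r$ and $\beta$. Let $\pi$ be the probability vector with $\pi^TA=\pi^T$. All entries of $A^{n-1}$ are at least $\eta=r^{1-n}$, so $\pi_j\geq\eta$.

Consider one iteration, and mark updated quantities by $+$. Put $\lambda_j=\sum_ia_{ji}\theta_i$. Then
\[
p_j=\lambda_j+\alpha(a-\lambda_j)+e_j,\qquad\|e_j\|\leq\alpha^2.
\]
If all $\theta_i$ lie in $z+R\BB$, then $\|p_j-z\|\leq(1-\alpha)R+\alpha(R-1)+\alpha^2\leq R$. By \eqref{equ:fejer} and induction, the points $\theta_j,\lambda_j,p_j,q_j,\tilde q_j$ always lie in this ball. Hence $\|p_j-\lambda_j\|\leq2R\alpha$ and
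\begin{align}
\|p_j-z\|^2\leq{}&(1-2\alpha)\|\lambda_j-z\|^2\notag\\
&+2\alpha(\lambda_j-z)^T(a-z)+6R^2\alpha^2.\label{equ:pstep}
\end{align}
Define $V=\sum_j\pi_j\|\theta_j-z\|^2$, $\bar\theta=\sum_j\pi_j\theta_j=\sum_j\pi_j\lambda_j$, and
\begin{align*}
\Gamma=\sum_j\pi_j\Big(&\frac12\sum_ia_{ji}\|\theta_i-\lambda_j\|^2+\kappa\|q_j-p_j\|^2\\
&+\kappa\|\tilde q_j-q_j\|^2+\|\theta_j^+-\tilde q_j\|^2\Big).
\end{align*}
We have $\|\lambda_j-z\|^2=\sum_ia_{ji}(\|\theta_i-z\|^2-\|\theta_i-\lambda_j\|^2)$ and $1-2\alpha\geq1/2$. Together with \eqref{equ:fejer}, \eqref{equ:pstep} and the projection inequality for $\Pi_\Theta$, this gives
\begin{equation}\label{equ:V}
V^+\leq(1-2\alpha)V-\Gamma+2\alpha(\bar\theta-z)^T(a-z)+6R^2\alpha^2.
\end{equation}

Next we bound the infeasibility of $\bar\theta$. Let $\rho(\theta)$ be the maximum of $d(\theta,\Theta)$, all $\tilde f_j(\theta)_+$ and all $g_j^l(\theta)_+$. Every positive coefficient in $\Gamma$ is bounded below by a constant. By connectivity and the self-loops, all the points $\theta_j,\lambda_j,p_j,q_j,\tilde q_j,\theta_j^+$ are within $K_1(\sqrt\Gamma+\alpha)$ of $\bar\theta$. The constraint functions are Lipschitz on $z+(R+1)\BB$. By \eqref{equ:move} and $\theta_j^+\in\Theta$, each of $d(\bar\theta,\Theta)$, $\tilde f_j(\bar\theta)_+$ and $g_j^{\omega_j}(\bar\theta)_+$ is therefore at most $K_2(\sqrt\Gamma+\alpha)$. Let $\mathcal F$ be the history before the draws $\omega_j$. It determines $\bar\theta$, and $\omega_j$ is uniform given $\mathcal F$. Thus
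\begin{equation}\label{equ:rho}
\rho(\bar\theta)^2\leq K_3(\E[\Gamma|\mathcal F]+\alpha^2).
\end{equation}

Let $\epsilon=\eta2^{-r-1}$. Since $z=\Pi_{\Theta_0}(a)$, the compact set $\{\theta\in z+R\BB\mid(\theta-z)^T(a-z)\geq\epsilon\}$ misses $\Theta_0$. So $\rho$ is bounded away from zero on it, and
\begin{equation}\label{equ:soft}
(\theta-z)^T(a-z)\leq\epsilon+K_4\rho(\theta)^2,\quad\theta\in z+R\BB.
\end{equation}
For $N\geq2K_3K_4$, inequalities \eqref{equ:V}--\eqref{equ:soft} yield
\[
\E V^+\leq(1-2\alpha)\E V+2\alpha\epsilon+7R^2\alpha^2.
\]
After $N^2$ iterations, $\E V\leq R^2e^{-2N}+\epsilon+4R^2/N$. For all large $N$, this is at most $2\epsilon$. The claim follows from $\pi_j\geq\eta$.
\end{pf}

The constant $K_4$ depends on how the local sets meet, so $M(r)$ depends on all the data jointly. The next lemma removes this dependence. Its well-ordering argument is the one used by \citet{kunen1968} and \citet{rao1969} for sets generated by rectangles.

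\begin{lem1}\label{lem:dom}(Local domination). Assume (B). Suppose a sequence $M_T:\N\to\N$ is given for each finite tuple $T=(D_1,\dots,D_n)$ of data. Then there is a local rule such that, for each $T$, $\max_jN_{D_j}(r)\geq M_T(r)$ for all large $r$.
\end{lem1}
\begin{pf}
Well-order the data so that each has fewer than $\mathfrak c$ predecessors. For a datum $D$, fewer than $\mathfrak c$ finite tuples can be formed from $D$ and its predecessors. By (B), choose $N_D$ to dominate eventually the sequence $M_T$ of each such tuple. For any $T$, its last entry in the well-order supplies the required bound.
\end{pf}

\subsection{Forced oscillation}
A \textit{transcript} $h$ of length $k$ lists the strings on all edges in the first $k$ rounds. The set $H$ of all finite transcripts is countable. Let $W_h(D_2)$ be the probability, over $\xi_2$, that node 2 sends its outgoing strings in $h$ when it is handed its incoming strings in $h$. We call
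\[
W(D_2)=(W_h(D_2))_{h\in H}\in[0,1]^H
\]
the \textit{strategy} of node 2. The product space $[0,1]^H$ has a countable base. For a Borel protocol, $W$ is a Borel map by Fubini's theorem. Note that $W$ does not depend on $D_1$. We may therefore choose $D_1$ after inspecting $W$, and then apply Baire's classical argument on pointwise limits.

\begin{lem1}\label{lem:osc}(Oscillation). Let $Y$ be a metric space that is not meager in itself. Consider solvable instances indexed by $\sigma\in Y$ that differ only in $D_2=D_2(\sigma)$. Suppose that:
\begin{enumerate}[(a)]
\item the map $\sigma\mapsto W(D_2(\sigma))$ is continuous on $Y$;
\item there are dense sets $Y_+,Y_-\subseteq Y$ such that, for $\sigma\in Y_\pm$, the solution is unique and has first coordinate $\pm1$.
\end{enumerate}
If the protocol solves the instances in $Y_+\cup Y_-$, then for some $\sigma\in Y$ the estimate of node 1 diverges almost surely.
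\end{lem1}
\begin{pf}
The first $k$ rounds produce $h$ if and only if every node, when handed its incoming strings in $h$, sends its outgoing strings in $h$. Since the seeds are independent, for Borel $U\subseteq\R^m$ we have
\[
\PP_\sigma(h\text{ occurs},\ x_1^k\in U)=w(h,U)\,W_h(D_2(\sigma)),
\]
where $0\leq w(h,U)\leq w(h,\R^m)$ and $w$ does not depend on $\sigma$. Consequently,
\[
|\PP_{\sigma'}(x_1^k\in U)-\PP_\sigma(x_1^k\in U)|\leq\sum_h|\PP_{\sigma'}(h)-\PP_\sigma(h)|,
\]
where $h$ ranges over the transcripts of length $k$. As $\sigma'\to\sigma$, each term tends to zero by (a). The sum then tends to zero by Scheff\'e's lemma.

Let $\varphi_k^+(\sigma)$ and $\varphi_k^-(\sigma)$ be the probabilities that the first coordinate of $x_1^k$ is above $1/2$ and below $-1/2$, respectively. We have shown that they are continuous. For $l\in\N$, the sets
\[
O_l^\pm=\{\sigma\in Y\mid\varphi_k^\pm(\sigma)>1-1/l\text{ for some }k\geq l\}
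\]
are thus open. They contain $Y_\pm$, so their complements are nowhere dense. Since $Y$ is not meager in itself, some $\sigma$ lies in all of them. For this $\sigma$, $\limsup_k\varphi_k^\pm(\sigma)=1$. By Fatou's lemma, the first coordinate of $x_1^k$ is almost surely above $1/2$ infinitely often and below $-1/2$ infinitely often.
\end{pf}

Enumerate the open dyadic intervals of length at most one as $\Delta_1,\Delta_2,\dots$, and put $J(\sigma)=\{i\mid\sigma\in\Delta_i\}$ for $\sigma\in\R$. The map $J$ is Borel, and it is continuous on the irrationals. In either $\cH$ or $\cH_m$, let $\widetilde W(\sigma)$ be the strategy of node 2 when it holds $J(\sigma)$.

\begin{prop1}\label{prop:hard}(The hard family). If $\widetilde W$ has a continuous restriction to a nonmeager set $Y\subseteq\R$, then the protocol does not solve the family in question.
\end{prop1}
\begin{pf}
Delete from $Y$ the rationals, and all points having a neighborhood in which $Y$ is countable. Only countably many points are lost. Now $Y$ has no isolated points and is still nonmeager in $\R$. It is not meager in itself, because a set nowhere dense in $Y$ is nowhere dense in $\R$.

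Choose distinct $\sigma_1,\sigma_2,\dots\in Y$ such that both the even and the odd subsequence are dense in $Y$. We build $I$ in steps, starting from the empty set and adding at most one element per step. At step $l$, take an index $i$ not yet in $I$ such that $\Delta_i$ contains $\sigma_l$ and none of $\sigma_1,\dots,\sigma_{l-1}$. Add $i$ to $I$ exactly when this is needed to obtain
\[
|I\cap J(\sigma_l)|\equiv l\pmod 2.
\]
Later steps do not change $I\cap J(\sigma_l)$, so this set stays finite and keeps its parity. Give the final $I$ to node 1. By Lemma \ref{lem:slice}, the instance $(I,J(\sigma_l))$ has a unique solution with first coordinate $(-1)^l$. Lemma \ref{lem:osc} now applies.
\end{pf}

For Borel protocols, a different construction works in dimension three. We use the following fact \citep[Theorem 8.38]{kechris1995}: a Borel map from a Polish space to a space with a countable base has a continuous restriction to a dense $G_\delta$ set.

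\begin{prop1}\label{prop:three}(Dimension three). If $m\geq3$, no Borel protocol is universal for $[-1,1]^m$.
\end{prop1}
\begin{pf}
Call the first three coordinates $(y,u,v)$. Let $f_j=-u/n$ for all $j$, $g_2=\ell_\sigma(u,v)$ with $\sigma\in[0,1]$, and $g_j\equiv-1$ for $j\geq3$. As a function of $\sigma$, the strategy of node 2 has a continuous restriction to a dense $G_\delta$ subset of $[0,1]$. This subset contains a Cantor set $Y$, which is compact, nowhere dense in $\R$, and without isolated points. By Baire's theorem, $Y$ is not meager in itself.

Let $(a_i,b_i)$, $i\in\N$, be the bounded components of $\R\setminus Y$. The points $a_i$ are dense in $Y$, and no $a_i$ equals any $b_l$. Choose signs $\epsilon_i=\pm1$ so that both sets $Y_\pm=\{a_i\mid\epsilon_i=\pm1\}$ are dense in $Y$. Let $K$ be the convex hull of the points $(y,s,s^2)$ with $|y|\leq1$ and $s\in Y$, together with the points
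\[
w_i=(\epsilon_i,\ (a_i+b_i)/2,\ a_ib_i).
\]
Since $b_i-a_i\to0$, the set $K$ is compact. Put $g_1=d(\cdot,K\times\{0\})$.

Fix $\sigma\in Y$. The function $g_2$ equals $(\sigma-s)^2$ at $(y,s,s^2)$, and it equals $(\sigma-a_i)(\sigma-b_i)\geq0$ at $w_i$. The feasible set is thus the convex hull of the generators at which $g_2$ vanishes. It is compact and contains $[-1,1]\times\{(\sigma,\sigma^2)\}$, so the instance is solvable. For $\sigma=a_i$, it is the triangle spanned by this segment and $w_i$. Then $w_i$ is the unique minimizer of $-u$, and Lemma \ref{lem:osc} applies.
\end{pf}

\subsection{The planar case and proofs of the theorems}
\begin{prop1}\label{prop:plane}(Dimension two). Every compact convex $X\subset\R^2$ has a deterministic Borel universal protocol.
\end{prop1}
\begin{pf}
Let $X_j=\{x\in X\mid g_j(x)\preceq0\}$ and $E=\bigcap_jX_j$. In stage $k$, node $j$ floods two finite descriptions through the network. The first is a rational convex polygon $Q_j$ at Hausdorff distance less than $1/k$ from $X_j$. The second is a maximum of finitely many rational affine functions that is within $1/k$ of $f_j$ on $X+2\BB$. Taking the first valid choice in a fixed enumeration makes these messages Borel. Let $F_k$ be the sum of the transmitted functions, and let $E_k=\bigcap_j(Q_j+\BB/k)$. Every node outputs
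\[
x^k=\arg\min_{x\in E_k}\ F_k(x)+\|x\|^2/\sqrt k.
\]
We have $E\subseteq E_k\subseteq\bigcap_j(X_j+2\BB/k)$. By compactness, $E_k\to E$ in Hausdorff distance. This settles the case where $E$ is a point.

Suppose that compact convex sets $E_k'$ are at Hausdorff distance $O(1/k)$ from $E_k$. Let $\tilde x^k$ minimize $\phi_k=F+\|\cdot\|^2/\sqrt k$ over $E_k'$. The $\phi_k$ are uniformly Lipschitz on bounded sets, so $\phi_k(\Pi_{E_k'}(x^k))\leq\phi_k(\tilde x^k)+O(1/k)$. Strong convexity gives $\|\Pi_{E_k'}(x^k)-\tilde x^k\|^2=O(k^{-1/2})$, and hence $x^k-\tilde x^k\to0$. It remains to find such $E_k'$ for which $\tilde x^k$ converges to a solution.

If $E$ contains a disc $x_0+\delta\BB$, put $\mu=2/(\delta k+2)$. For $x\in E_k$, convexity gives $(1-\mu)x+\mu x_0\in X_j$ for every $j$. So we may take $E_k'=E$. As in \eqref{equ:tik}, $\tilde x^k$ tends to the solution of least norm.

Otherwise, $E$ is a segment of length $b>0$ on a line $\Lambda$. Then $E_k$ contains no disc of radius $\delta>2/k$. If it did, comparing support functions would put the concentric disc of radius $\delta-2/k$ in every $X_j$. For $x\in E_k$, the triangle spanned by $E$ and $x$ lies in $E_k$. Its inradius is $b\,d(x,\Lambda)$ divided by its perimeter, and the perimeter is bounded. Hence $d(x,\Lambda)=O(1/k)$ uniformly in $x$, and we may take $E_k'=\Pi_\Lambda(E_k)$.

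These segments tend to $E$ and lie in one segment $\Lambda_0\subset\Lambda$. The minimizer of $\phi_k$ over $\Lambda_0$ tends to a minimizer $x^\circ$ of $F$ over $\Lambda_0$. On a line, projecting a minimizer of a convex function onto a subsegment gives a minimizer over that subsegment. Applied to $\phi_k$, this shows that $\tilde x^k\to\Pi_E(x^\circ)$. Applied to $F$, it shows that the limit is optimal.
\end{pf}

\begin{rem1}
The argument for a feasible set with an interior point is valid in every dimension. For compact $X$, this constraint qualification therefore removes the obstruction.
\end{rem1}

We rely on two published consistency theorems. If ZFC is consistent, then so is ZFC with the continuum hypothesis \citep{godel1940}, and so is ZFC with (S) \citep{shelah1995}.

{\bf Proof of Theorem \ref{thm:borel}}. For a Borel protocol, $\widetilde W$ is Borel. It has a continuous restriction to a dense $G_\delta$ subset of $\R$, which is nonmeager. Proposition \ref{prop:hard} gives (a). Part (b) is Proposition \ref{prop:three}. Part (c) is Proposition \ref{prop:plane}, where for $m=1$ we replace $X$ by $X\times\{0\}$.

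{\bf Proof of Theorem \ref{thm:local}}. For a tuple $T$ that forms a solvable instance, let $M_T$ be the sequence from Lemma \ref{lem:stage}. For other tuples let $M_T\equiv1$. Take the local rule from Lemma \ref{lem:dom}. Fix a solvable instance and a network. For all large $r$, we have $N\geq M_T(r)$, and the positive weights are at least $1/r$. Hence $\sum_r\sum_j\|\theta_j^{(r)}-z_r\|^2$ has a tail with finite expectation, and it is finite almost surely. By \eqref{equ:tik}, $\theta_j^{(r)}\to\theta^\dagger$ almost surely for every $j$. The $x$-part of $\theta^\dagger$ solves \eqref{equ:p}.

{\bf Proof of Theorem \ref{thm:zfc}}. Under the continuum hypothesis, (B) holds. By Theorem \ref{thm:local} and Remark \ref{rem:det}, both statements are then true, even with deterministic protocols.

Now assume (S), and consider any protocol for $\cH$ or $\cH_m$. Let $U_1,U_2,\dots$ be a base of $[0,1]^H$, and define
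\[
\chi(\sigma)=\sum_{l:\ \widetilde W(\sigma)\in U_l}3^{-l},\qquad\sigma\in\R.
\]
By (S), $\chi$ has a continuous restriction to a nonmeager set $Y$. Since $I\mapsto s_I$ is a homeomorphism onto its image, each set $\{\sigma\in Y\mid\widetilde W(\sigma)\in U_l\}$ is open in $Y$. So the restriction of $\widetilde W$ to $Y$ is continuous. By Proposition \ref{prop:hard}, no protocol solves $\cH$, and none is universal for $[-1,1]^m$. Both statements are thus false under (S). The two consistency theorems complete the proof.

\section{Illustrative Examples}
\subsection{The original D-RFP}
The D-RFP of \citet{xie2017} exchanges exact real vectors, so it is not a protocol in our sense. It nevertheless fails on $\cH$, for any $\beta$ and any step-size sequence fixed in advance. On this family each node has one constraint, so the iteration is deterministic. Each nontrivial Polyak step is a relaxed projection onto a half-space, and the projection onto $X^\sharp$ is continuous. Thus, for fixed $I$ and $k$, the iterate $x_1^k$ is a continuous function of $s_J$, and hence of $\sigma$ on the irrationals.

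Take $Y$ to be the irrationals and choose $I$ as in Proposition \ref{prop:hard}. The sets $O_l^\pm$ in Lemma \ref{lem:osc} are again open. So either the algorithm misses a unique solution, or it oscillates forever on another instance of $\cH$. All these instances are solvable and have bounded sub-gradients. Theorem 1 of \citet{xie2017} therefore needs an additional hypothesis. The proof of their Lemma 4 is deferred to the scenario-approach paper \citep{you2016}, where Slater's condition is assumed.

\subsection{A convex program as hard as any Borel task}
Replace the sets $C_\nu$ in \eqref{equ:Z} by the decreasing sets
\[
C_\nu'=\{y\mid y_1\geq0,\ y_2\geq\max\{-1,-y_1/(\nu+1)\}\},
\]
with $C_\infty'=\R_+^2$. As in Lemma \ref{lem:slice}, the resulting set $Z'$ is closed.

The set $\conv Z'$ is also closed. Indeed, consider a convergent sequence of convex combinations $\sum_{i=1}^7\mu_iz_i$ of points of $Z'$, which is the general case by Carath\'eodory's theorem. All coordinates are bounded below on $Z'$, so along a subsequence every $\mu_i$ and $\mu_iz_i$ converges. If $\lim\mu_i>0$, then $z_i$ converges in $Z'$. Otherwise $\lim\mu_iz_i\in\R_+^2\times\{0\}$. Adding such a vector maps $Z'$ into itself, so the limit lies in $\conv Z'$.

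Let $\cH'$ be the family \eqref{equ:hard} with public set $\conv Z'$. Its feasible sets are found as in Lemma \ref{lem:slice}. Every instance is solvable. The optimal value is $-1$ if $I\cap J$ is finite, and $0$ otherwise.

\begin{thm1}\label{thm:complete}(Completeness). For $n=2$ and deterministic protocols, the following are equivalent in ZFC.
\begin{enumerate}[(a)]
\item Some protocol solves $\cH'$.
\item For all Polish spaces $\Omega_1,\Omega_2$ and every Borel map $\Phi:\Omega_1\times\Omega_2\to\R^m$, there is a protocol in which node $j$ holds $e_j\in\Omega_j$ and both estimates converge to $\Phi(e_1,e_2)$.
\item Every closed convex set, in every dimension, has a universal protocol.
\end{enumerate}
\end{thm1}
\begin{pf}
(a)$\Rightarrow$(b). Call $S\subseteq\Omega_1\times\Omega_2$ \textit{decidable} if, in some protocol, node 1 sends a guess in every round, and the guess eventually equals the indicator of $(e_1,e_2)\in S$. Rectangles are decidable, and so are complements of decidable sets.

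Let $S_1,S_2,\dots$ be decidable. Run their protocols in parallel, starting the $l$th in round $l$. List all pairs $(l,k)\in\N^2$. A pair is \textit{refuted} once protocol $l$ has guessed $0$ in some round $k'\geq k$. A pointer starts at the head of the list, and advances by one place in each round in which its current pair stands refuted. It advances finitely often exactly when some pair is never refuted, that is, when $(e_1,e_2)\in\bigcup_lS_l$.

The motion of the pointer is determined by the transcript. Identify finite transcripts with positive integers. Call a transcript \textit{consistent} with $e_j$ if each message of node $j$ in it is the one prescribed by $e_j$ and the earlier messages. Let $I(e_1)$ consist of the transcripts consistent with $e_1$ whose last round advances the pointer. Let $J(e_2)$ consist of all transcripts consistent with $e_2$. A transcript is consistent with both inputs exactly when it occurs in the actual run. Hence $|I(e_1)\cap J(e_2)|$ is the number of advances.

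Each node can form its set without communication. The nodes then run the protocol from (a) on these sets, and node 1 guesses $1$ when its estimate has $y_2<-1/2$. This decides $\bigcup_lS_l$. The decidable sets thus form a $\sigma$-field containing all rectangles, and so all Borel sets. To compute $\Phi$, map each of its coordinates homeomorphically into $(0,1)$, and decide all binary digits in parallel.

(b)$\Rightarrow$(c). For $r,b\in\N$, the unique minimizer over $X$ of
\[
F(x)+b\sum_{j,l}g_j^l(x)_++\|x\|^2/r
\]
depends continuously on $(D_1,D_2)$. On a solvable instance, it tends as $b\to\infty$ to the feasible minimizer of $F+\|\cdot\|^2/r$. That point tends to the solution of least norm as $r\to\infty$. Let $\Phi$ be the iterated limit where it exists, and $0$ elsewhere. Then $\Phi$ is Borel, and (b) applies.

The implication (c)$\Rightarrow$(a) is immediate.
\end{pf}

Statement (b) is related to the hierarchy of sets generated by rectangles, which was studied by \citet{bing1974}.

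\section{Conclusions}
We have studied whether solvability alone lets a strongly connected network converge to a solution of a convex program by exchanging finite messages. Borel algorithms cannot achieve this in dimension three or more, whatever their local computing power. For unrestricted algorithms in dimension four or more, the answer is independent of ZFC, and in the positive case it suffices to tune the step-sizes of a regularized D-RFP locally. That tuning rule comes from a well-ordering and cannot be implemented. Our results concern asymptotic convergence, and do not affect protocols that accept a fixed tolerance in both cost and feasibility. We have not determined whether ZFC proves the existence of a non-Borel universal protocol in dimension three, and our planar protocol assumes a compact public set.

\end{document}
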